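# Square roots, cube roots, and the limits of risk averse submodular maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maehara showed that, under a standard complexity assumption, the conditional value-at-risk of a stochastic submodular utility has no multiplicative approximation at confidence levels above $1-1/e$. We study how much of this barrier remains when the utility is also nondecreasing in independent, or positively associated, random variables. We compare a set of size at most $bk$ at confidence $1-\eta$ with the best set of size $k$ at a fixed confidence $1-\delta$. Suppose that the approximation ratio $\beta$ lies strictly between $1-1/(m-1)$ and $1-1/m$ for an integer $m\ge2$, and that $b$ is at least a constant depending on $\beta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the least $\eta$ attainable in polynomial time is then $\Theta(\delta+e^{-b}\delta^{1/m})$. For $b=1$, it is $\Theta(\sqrt\delta)$ when $\beta\le0.178$, it is $\Omega(\delta^{1/3})$ when $\beta>1/2$, and it is polynomially small in $\delta$ for every $\beta<1-1/e$.

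**Keywords:** submodular function, conditional value-at-risk, positive association, hardness of approximation

## 1. Introduction

Let $V$ be a set of $n$ elements and let $\Omega$ be a finite probability space of scenarios. A *stochastic submodular utility* is a function $f:2^V\times\Omega\to\mathbb R_{\ge0}$ that is monotone and submodular in its first argument. That is, the gain $f(X\cup\{x\},\omega)-f(X,\omega)$ is nonnegative and does not increase as $X$ grows. Under the constraint $|X|\le k$, the greedy algorithm maximizes the expected utility within a factor $1-1/e$ [1].

Maehara [2] replaced the expectation by the conditional value-at-risk (CVaR) at confidence level $\alpha$, which is the mean utility over the worst $1-\alpha$ fraction of scenarios:

$$\text{maximize } \mathrm{CVaR}_\alpha(X)\quad\text{subject to } |X|\le k. \tag{1}$$

He proved that for $\alpha>1-1/e$ this problem is hard to approximate within any factor. In his instances the best set never fails, yet it is hard to find a set whose failure probability is noticeably below $1/e$. Hence the barrier remains even if the optimum is held to a much higher confidence level than the algorithm.

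Those instances draw a single element uniformly at random and test whether it is covered. In many applications the randomness has a different form.

**Example 1.1.** In influence maximization under the independent cascade model [3], the scenario is a vector of independent bits that mark the live edges, and an additional live edge never reduces the spread. Similarly, sensors may depend on shared power sources and links that fail independently, and repairing a component never reduces the monitored area. In both cases the utility is nondecreasing in independent random variables, although the contributions of different elements may be strongly correlated.

For utilities of this kind we ask the following question. If some set achieves a given utility except with probability $\delta$, how small a failure probability can an efficient algorithm guarantee for a $\beta$ fraction of that utility?

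### Contributions

We allow the algorithm $bk$ elements, where $b\ge1$. All parameters other than the instance are fixed constants, and the lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

- We construct instances with independent faults on which any ratio $\beta>1-1/(m-1)$ forces a risk level $\Omega(e^{-b}\delta^{1/m})$. This holds for every integer $m\ge2$ and every $b\ge1$ (Section 3).
- For $\beta<1-1/m$ and $b\ge b_0(\beta)$, we attain the risk level $O(\delta+e^{-b}\delta^{1/m})$, even if the variables are only positively associated (Section 4). The term $\delta$ is unavoidable. For fixed $b\ge b_0(\beta)$, the optimal risk level therefore follows a staircase:

| ratio $\beta$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $\cdots$ |
|---|---|---|---|---|
| optimal risk level | $\Theta(\delta^{1/2})$ | $\Theta(\delta^{1/3})$ | $\Theta(\delta^{1/4})$ | $\cdots$ |

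- With no extra elements ($b=1$), the optimal risk level is $\Theta(\sqrt\delta)$ for $\beta\le0.178$. For every $\beta<1-1/e$ it is $O(\delta^{\gamma})$ for some $\gamma=\gamma(\beta)>0$. Thus the barrier at confidence $1-1/e$ disappears as $\delta\to0$ (Section 4).

## 2. Risk measures and associated utilities

Write $z_+=\max\{z,0\}$ and $T+x=T\cup\{x\}$. We often abbreviate $f(X,\omega)$ to $f(X)$. For $\delta\in(0,1)$, the value-at-risk (VaR) and the CVaR are [2, 4]

$$\mathrm{VaR}_{1-\delta}(X)=\max\{t:\mathbf P\{f(X)<t\}\le\delta\},$$

$$\mathrm{CVaR}_{1-\delta}(X)=\max_t\Big\{t-\frac1\delta\,\mathbf E\,(t-f(X))_+\Big\}.$$

We call $\delta$ the *risk level*. We need only the following standard bounds.

**Proposition 2.1.** *For every $t\ge0$,*

$$t\Big(1-\frac{\mathbf P\{f(X)<t\}}{\delta}\Big)\le\mathrm{CVaR}_{1-\delta}(X)\le\mathrm{VaR}_{1-\delta}(X).$$

*Proof.* The first inequality follows from $(t-f)_+\le t\,\mathbf 1[f<t]$. For the second, let $w=\mathrm{VaR}_{1-\delta}(X)$. Since $\mathbf P\{f(X)\le w\}\ge\delta$, we have $\mathbf E(t-f(X))_+\ge\delta(t-w)$ for all real $t$. ∎

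From now on, scenarios are real vectors, ordered coordinatewise. An event is *decreasing* if it is closed downwards in $\Omega$. The distribution is *(positively) associated* if $\mathbf P(A\cap B)\ge\mathbf P(A)\mathbf P(B)$ for all decreasing events $A$ and $B$.

**Theorem 2.2 (Harris [5]; Esary, Proschan, and Walkup [6]).** *A random vector with independent coordinates is associated.*

An instance $(V,k,f,\mathbf P)$ with $1\le k\le n$ is called *associated* if $f(X,\omega)$ is nondecreasing in $\omega$ for every $X$ and $\mathbf P$ is associated. It is called *independent* if, in addition, the coordinates of $\omega$ are independent. An algorithm may sample scenarios and evaluate $f$, whose values are rational. Polynomial time refers to $n$ and the encoding lengths of scenarios and values.

**Definition 2.3.** Fix rational constants $\beta,\delta,\eta\in(0,1)$ and $b\ge1$. A *$(\beta,b,\delta,\eta)$-algorithm* is a randomized polynomial time algorithm that returns a set $Y$ with $|Y|\le bk$ such that, with probability at least $2/3$,

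$$\mathrm{CVaR}_{1-\eta}(Y)\ge\beta\max_{|X|\le k}\mathrm{CVaR}_{1-\delta}(X). \tag{2}$$

For a class of instances, $\eta^*(\beta,b,\delta)$ is the infimum of the $\eta$ for which such an algorithm exists. We set it to $1$ if there is no such $\eta$.

**Remark 2.4.** Our lower bounds still hold with VaR on the left of (2), and our algorithms satisfy (2) with VaR on the right. By Proposition 2.1, all our results therefore hold for VaR maximization as well.

## 3. Hardness under independent faults

The main lower bound is the following.

**Proposition 3.1.** *Let $m\ge2$ be an integer and let $\beta>1-1/(m-1)$. There is $c=c(\beta,m)>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for all $b\ge1$ and $\delta\in(0,1)$ there is no $(\beta,b,\delta,\eta)$-algorithm for independent instances with*

$$\eta<c\,(\delta+e^{-b}\delta^{1/m}).$$

*For $m=2$ one can take $c=1/16$ for every $\beta>0$.*

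The reduction is from the following problem.

**Problem 3.2 (Set Cover).** Given a set $U$ of $N$ points and subsets $S_x\subseteq U$ for $x\in V$, find a smallest $X\subseteq V$ such that $S(X):=\bigcup_{x\in X}S_x$ equals $U$.

**Theorem 3.3 (Dinur and Steurer [7]).** *For every $\epsilon>0$, it is NP-hard to approximate Set Cover within a factor $(1-\epsilon)\ln N$.*

We use a standard consequence, obtained by the repetition argument of [8, 2].

**Lemma 3.4.** *Let $b\ge1$ and $0<\theta<e^{-b}$. Suppose that a randomized polynomial time algorithm, given $k$ and an instance with a cover of size at most $k$, finds with probability at least $1/2$ at most $bk$ sets that leave at most $\theta N$ points uncovered. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* By repeating the algorithm and keeping the best output, we make its failure probability exponentially small. Apply it repeatedly to the points that remain uncovered. If $k$ is the optimal cover size, no point remains after $\lfloor\ln N/\ln(1/\theta)\rfloor+1$ rounds. Trying every $k$ gives the approximation ratio $b\ln N/\ln(1/\theta)+b$. Since $b<\ln(1/\theta)$, this is at most $(1-\epsilon)\ln N$ for some $\epsilon>0$ and all large $N$. Instances with bounded $N$ can be solved exactly. Now apply Theorem 3.3. ∎

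**Remark 3.5.** For comparison, take the instance of [2], in which $\omega$ is a uniformly random point and $f(X,\omega)=\mathbf 1[\omega\in S(X)]$. Lemma 3.4 with $\theta=\eta$ shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, unrestricted utilities have $\eta^*\ge e^{-b}$ for all $\beta$ and $\delta$.

Our construction replaces the single random point by rare independent faults. One fault is enough to expose a set that is not a cover, whereas $m$ simultaneous faults are needed to harm a cover.

*Proof of Proposition 3.1.* Put

$$\rho=1-\frac{m-2}{(m-1)\beta}\in(0,1],\qquad c=\frac{\rho^{1/m}}{16}.$$

The assumption on $\eta$ implies that one of the following two cases holds.

**Case 1 ($\eta<\delta$).** Let $V=\{x\}$ and $k=1$, and let $\omega$ be a single bit with $\mathbf P\{\omega=0\}=(\eta+\delta)/2$. Set $f(\emptyset,\omega)=0$ and $f(V,\omega)=\omega$. Then $\mathrm{CVaR}_{1-\delta}(V)>0$, but every set has $\mathrm{VaR}_{1-\eta}=0$. So no set satisfies (2).

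**Case 2 ($\eta<e^{-b}(\rho\delta)^{1/m}/8$).** Let $\theta=e^{-b}/2$, and fix a rational $\lambda$ with

$$\tfrac12(\rho\delta)^{1/m}\le\lambda\le(\rho\delta)^{1/m}.$$

Then $\lambda<1$ and $\eta<\theta\lambda/2$.

Given a Set Cover instance, let $\omega\in\{0,1\}^U$ have independent coordinates with $\mathbf P\{\omega_u=0\}=\lambda/N$. Call $Z(\omega)=\{u:\omega_u=0\}$ the set of *faults*, and define

$$f(X,\omega)=\begin{cases}1-\dfrac{|Z(\omega)\setminus S(X)|}{m-1},&X\ne\emptyset\text{ and }|Z(\omega)|\le m-1,\\[2mm]0,&\text{otherwise.}\end{cases} \tag{3}$$

When $|Z(\omega)|\le m-1$, the first expression is a nonnegative constant plus the coverage function $|Z(\omega)\cap S(X)|/(m-1)$. Lowering its value at $\emptyset$ to zero preserves monotonicity and submodularity. Removing a fault never decreases $f$. Hence (3) defines an independent instance.

If $X$ is a cover, then

$$\mathbf P\{f(X)<1\}=\mathbf P\{|Z|\ge m\}\le\frac{\lambda^m}{m!}<\rho\delta.$$

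By Proposition 2.1,

$$\beta\,\mathrm{CVaR}_{1-\delta}(X)>\beta(1-\rho)=1-\frac1{m-1}. \tag{4}$$

Now suppose that $Y$ leaves more than $\theta N$ points uncovered. At least one of these points is a fault with probability at least

$$1-e^{-\theta\lambda}\ge\theta\lambda/2>\eta,$$

and in that event $f(Y)\le1-1/(m-1)$. Therefore

$$\mathrm{CVaR}_{1-\eta}(Y)\le\mathrm{VaR}_{1-\eta}(Y)\le1-\frac1{m-1}. \tag{5}$$

By (4) and (5), if a cover of size at most $k$ exists, then every $Y$ satisfying (2) leaves at most $\theta N$ points uncovered. Lemma 3.4 completes the proof. ∎

**Remark 3.6.** The construction already applies at customary confidence levels. Take $m=2$, $b=1$, $\lambda=0.141$, and $\theta=0.367$. Then $\lambda^2/2<0.01$ and $1-e^{-\theta\lambda}>0.05$. So on independent instances it is hard to find a feasible set with positive $\mathrm{VaR}_{0.95}$, even when some feasible set has positive $\mathrm{CVaR}_{0.99}$.

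## 4. Tightness of the hardness results

We now show that the bound of Proposition 3.1 can be matched.

**Proposition 4.1.** *The following hold for associated instances.*

*(a) Let $m\ge2$ be an integer, and let $\beta$ and $b_0\ge1$ satisfy*

$$\beta<\Big(1-\frac1m\Big)\Big(1-e^{\,1-b_0/\ln m}\Big). \tag{6}$$

*There is $C=C(\beta,m,b_0)$ such that a $(\beta,b,\delta,\eta)$-algorithm exists whenever $b\ge b_0$ and $\eta\ge C(\delta+e^{-b}\delta^{1/m})$.*

*(b) For every $\beta<1-1/e$ there are $C,\gamma>0$, depending only on $\beta$, such that a $(\beta,1,\delta,\eta)$-algorithm exists whenever $\eta\ge C\delta^\gamma$.*

Every $\beta<1-1/m$ satisfies (6) for some $b_0$. For $m=2$, the right side of (6) exceeds $0.178$ at $b_0=1$ and $0.424$ at $b_0=2$. Propositions 3.1 and 4.1 thus give the following.

**Corollary 4.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and consider either independent or associated instances.*

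*(a) If $m\ge2$ is an integer, $1-1/(m-1)<\beta<1-1/m$, and $b_0\ge1$ satisfies (6), then for all $b\ge b_0$ and all $\delta$,*

$$\eta^*(\beta,b,\delta)=\Theta(\delta+e^{-b}\delta^{1/m}),$$

*with constants depending only on $\beta$ and $b_0$.*

*(b) With constants depending only on $\beta$, we have $\eta^*(\beta,1,\delta)=\Theta(\sqrt\delta)$ for $\beta\le0.178$, and $\eta^*(\beta,1,\delta)=\Omega(\delta^{1/3})$ for $\beta>1/2$.*

The proof of Proposition 4.1 begins with a reduction to a finite sample. We then show that association forces a reliable set to be redundant: deleting a random $1/m$ fraction of it leaves a fairly reliable set. Redundancy, in turn, guarantees fast greedy progress in most scenarios. The algorithm does not know which scenarios these are, so it corrects an estimate of them each time the greedy procedure gets stuck.

### 4.1. Reduction to a sample

We may assume $\delta<1/2$, since otherwise a large $C$ makes both claims vacuous. Fix an integer $m\ge2$ and rationals $\beta<\beta_1<\beta_2<1-1/m$, to be chosen later. For a threshold $t>0$, put

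$$\kappa=1-\frac{\beta_2m}{m-1}\in(0,1),\qquad v=\Big(1-\frac1m\Big)t,\qquad\tau=\beta_2t=(1-\kappa)v.$$

Draw a multiset $\widehat\Omega$ of $M=\lceil(n+3)/\delta^2\rceil$ independent scenarios. Write $\widehat{\mathbf P}$ and $\widehat{\mathbf E}$ for probability and expectation under the uniform distribution on $\widehat\Omega$. By the Dvoretzky–Kiefer–Wolfowitz inequality [9], an empirical distribution function deviates from the true one by more than $\delta$ with probability at most $2e^{-2M\delta^2}$. A union bound over subsets of $V$ shows that, with probability at least $2/3$,

$$\big|\widehat{\mathbf P}\{f(A)<z\}-\mathbf P\{f(A)<z\}\big|\le\delta\qquad\text{for all }A\subseteq V,\ z\in\mathbb R. \tag{7}$$

We assume (7) from now on. The rest of the algorithm is deterministic.

Let $X$ be a set of size exactly $k$ that maximizes $\mathrm{VaR}_{1-\delta}$, and let $w$ be this maximum. If $w=0$, every output satisfies (2), so assume $w>0$. Call $t$ *good* if

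$$\widehat{\mathbf P}\{f(X)<t\}\le2\delta\qquad\text{and}\qquad\tau\ge\beta_1w.$$

Consider the polynomially many positive numbers of the form

$$f(\{x\},\omega)\,(\beta_2/\beta_1)^i,\qquad x\in V,\quad\omega\in\widehat\Omega,\quad i\in\mathbb Z,\quad1\le(\beta_2/\beta_1)^i\le k.$$

One of them is good. Indeed, the largest $\hat t$ with $\widehat{\mathbf P}\{f(X)<\hat t\}\le2\delta$ is at least $w$ by (7), and it equals $f(X,\omega)$ for some sampled $\omega$. This value lies between $\max_{x\in X}f(\{x\},\omega)$ and $k$ times that maximum. So the list contains some $t\in[(\beta_1/\beta_2)\hat t,\hat t]$, and this $t$ is good.

Let $\eta_0\ge2\delta$ be a rational constant. It suffices to give a polynomial time procedure that, for good $t$, finds a set $Y$ with

$$|Y|\le bk\qquad\text{and}\qquad\widehat{\mathbf P}\{f(Y)<\tau\}\le\eta_0. \tag{8}$$

To see this, run the procedure for every listed $t$, stopping it at its time bound. Among the outputs that satisfy (8), return one with the largest $\tau$. This output has $\tau\ge\beta_1w$ and $\mathbf P\{f(Y)<\tau\}\le\eta_0+\delta$. By Proposition 2.1,

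$$\mathrm{CVaR}_{1-\eta}(Y)\ge\beta w\qquad\text{whenever}\qquad\eta\ge\frac{\eta_0+\delta}{1-\beta/\beta_1}. \tag{9}$$

If $k$ is bounded by a constant, we obtain (8) by enumerating all sets of size $k$, because $X$ itself satisfies (8). Hence we may assume that $t$ is good and that $k$ exceeds any required constant, which may depend on $\delta$ and $b$.

### 4.2. A reliable set is redundant

Let $R\subseteq X$ contain each element of $X$ independently with probability $1-1/m$.

**Lemma 4.3.** *Without knowing $X$, one can compute in polynomial time a set $H$ with $|H|\le m/\delta$ such that*

$$q(\omega):=\mathbf E_R\Big(1-\frac{f(H\cup R,\omega)}{v}\Big)_+\qquad\text{satisfies}\qquad\widehat{\mathbf E}\,q\le4\delta^{1/m}.$$

*Proof.* Let $\psi(A)=\widehat{\mathbf E}(1-f(A)/v)_+\in[0,1]$. The function $1-\psi=\widehat{\mathbf E}\min\{f/v,1\}$ is monotone submodular. Starting from $H=\emptyset$, keep adding an element that decreases $\psi$ by more than $\delta/m$, as long as one exists. Then $|H|\le m/\delta$, and submodularity gives

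$$0\le\psi(A)-\psi(A+x)\le\delta/m\qquad(A\supseteq H,\ x\in V). \tag{10}$$

Color the elements of $X$ independently and uniformly with $m$ colors. Let $R_i$ consist of the elements whose color is not $i$, so that each $R_i$ is distributed as $R$. Submodularity gives $\sum_i(f(X)-f(R_i))\le f(X)-f(\emptyset)$, and hence

$$\sum_{i=1}^mf(R_i)\ge(m-1)f(X).$$

So if $f(R_i)<v$ for all $i$, then $f(X)<t$. For a fixed coloring, the events $\{f(R_i)<v\}$ and their intersections are decreasing. Association and (7) yield

$$\prod_{i=1}^m\mathbf P\{f(R_i)<v\}\le\mathbf P\{f(X)<t\}\le3\delta. \tag{11}$$

Thus for every coloring there is an $i$ with

$$\psi(H\cup R_i)\le\widehat{\mathbf P}\{f(R_i)<v\}\le(3\delta)^{1/m}+\delta\le3\delta^{1/m}.$$

It follows that the random variable $W=\psi(H\cup R)$ is at most $3\delta^{1/m}$ with probability at least $1/m$.

Let $W_x=\psi(H\cup(R\setminus\{x\}))$, which does not depend on whether $x\in R$. The Efron–Stein inequality [10, Chapter 3] gives $\operatorname{Var}W\le\mathbf E\sum_{x\in X}(W_x-W)^2$. Each difference lies in $[0,\delta/m]$ by (10). By submodularity, the differences sum to at most $\psi(H)-\psi(H\cup R)\le1$. Therefore

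$$\frac1m\big(\mathbf EW-3\delta^{1/m}\big)_+^2\le\operatorname{Var}W\le\frac\delta m.$$

We conclude that $\widehat{\mathbf E}\,q=\mathbf EW\le3\delta^{1/m}+\sqrt\delta\le4\delta^{1/m}$. ∎

### 4.3. Redundancy gives fast progress

Define the potentials

$$\phi_0(T,\omega)=\frac{t-f(T,\omega)}{t-\tau}\,\mathbf 1[f(T,\omega)<\tau],$$

$$\phi_r(T,\omega)=\Big(\frac{v-f(T,\omega)}{v-\tau}\Big)^r\,\mathbf 1[f(T,\omega)<\tau]\qquad(r=1,2,\dots).$$

Each is nonincreasing in $T$. With $A_r=\kappa^{-\max\{r,1\}}$, we have

$$\mathbf 1[f(T,\omega)<\tau]\le\phi_r(T,\omega)\le A_r\qquad(r\ge0). \tag{12}$$

We say that $\omega$ *has rate $D$ for $\phi_r$* if

$$\sum_{x\in X}\big(\phi_r(T,\omega)-\phi_r(T+x,\omega)\big)\ge D\,\phi_r(T,\omega)\qquad\text{for all }T\supseteq H.$$

Every scenario has rate $0$.

**Lemma 4.4.** *Let $r\ge1$ be an integer and let $0<\epsilon<1/2$.*

*(i) If $f(X,\omega)\ge t$, then $\omega$ has rate $1$ for $\phi_0$.*

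*(ii) If $q(\omega)\le\kappa e^{-r}$, then $\omega$ has rate $(r-1)/\ln m$ for $\phi_r$.*

*(iii) If $q(\omega)\le\epsilon\kappa\,m^{-r/\epsilon}$, then $\omega$ has rate $(1-2\epsilon)r$ for $\phi_r$.*

*Proof.* Fix $\omega$ and $T\supseteq H$. We may assume $f(T)<\tau$, since otherwise all the potentials vanish. Let $\Delta_x=f(T+x)-f(T)$.

(i) Adding $x$ decreases $\phi_0$ by at least $\min\{\Delta_x,t-f(T)\}/(t-\tau)$. Since $\sum_{x\in X}\Delta_x\ge t-f(T)$, these decreases sum to at least $\phi_0(T)$.

For the other two claims, put

$$s_x=\frac{\Delta_x}{v-f(T)},\qquad p_x=1-e^{-rs_x},\qquad D=\sum_{x\in X}p_x.$$

We have $\phi_r(T+x)\le(1-s_x)_+^r\,\phi_r(T)\le(1-p_x)\phi_r(T)$, so it suffices to bound $D$ from below. Since $f(H\cup R)\le f(T)+\sum_{x\in R}\Delta_x$ and $v-f(T)>\kappa v$,

$$q(\omega)\ge\kappa\,\mathbf E_R\Big(1-\sum_{x\in R}s_x\Big)_+. \tag{13}$$

(ii) Convexity of the exponential gives $(1-s)_+\ge e^{-rs}-e^{-r}$ for $s\ge0$, and $1-(1-1/m)p\ge m^{-p}$ for $p\in[0,1]$. Hence (13) implies

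$$e^{-r}\ge\frac{q(\omega)}\kappa\ge\prod_{x\in X}\Big(1-\Big(1-\frac1m\Big)p_x\Big)-e^{-r}\ge m^{-D}-e^{-r}.$$

Thus $D\ln m\ge r-\ln2\ge r-1$.

(iii) Let $B=\{x\in X:rs_x>\epsilon\}$. If $|B|\ge r/\epsilon$, then $D\ge(r/\epsilon)(1-e^{-\epsilon})\ge(1-\epsilon)r$. Otherwise $R$ avoids $B$ with probability at least $m^{-r/\epsilon}$, and (13) together with the hypothesis gives $\sum_{x\in X\setminus B}s_x\ge1-\epsilon$. For $x\notin B$ we have $p_x\ge(1-\epsilon)rs_x$. Hence $D\ge(1-\epsilon)^2r\ge(1-2\epsilon)r$. ∎

### 4.4. A greedy algorithm with restarts

Let $K=\lfloor bk\rfloor-|H|$ be the remaining budget.

**Lemma 4.5.** *Let $J$ be a fixed finite nonempty set of nonnegative integers. For $j\in J$, let $D_j$ and $\pi_j$ be positive rational constants, and assume $k\ge\bar D:=\max_jD_j$ and $K\ge0$. Suppose that, for each $j\in J$, all but at most a $\pi_j$ fraction of the sampled scenarios have rate $D_j$ for $\phi_j$. Let*

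$$Q=\big\{y\in[0,1]^{J\times\widehat\Omega}:\ \widehat{\mathbf E}\,y_j\le\pi_j\text{ for all }j\in J\big\}.$$

*Then one can find in polynomial time a set $Y$ with $|Y|\le bk$ and a point $y\in Q$ such that*

$$\widehat{\mathbf P}\{f(Y)<\tau\}\le e\,\widehat{\mathbf E}\,G,\qquad\text{where}\quad G(\omega)=\min_{j\in J}A_j\exp\Big(-\frac Kk\,D_j\big(1-y_j(\omega)\big)\Big). \tag{14}$$

*Proof.* Let $y^*_j(\omega)=0$ if $\omega$ has rate $D_j$ for $\phi_j$, and let $y^*_j(\omega)=1$ otherwise. Then $y^*\in Q$. The algorithm maintains an estimate $y\in Q$ of this unknown point, starting from $y=0$.

*One attempt.* Put $\mu=1/b$ and $d_j(\omega)=D_j(1-y_j(\omega))-\mu$, so that $d_j(\omega)<k$. For each $\omega$, choose an index $j=j(\omega)$ that minimizes $A_j(1-d_j(\omega)/k)^K$. With this choice of $j$ inside the expectation, define

$$\Phi_i(T)=\widehat{\mathbf E}\Big[\Big(1-\frac{d_j(\omega)}k\Big)^{K-i}\phi_j(T,\omega)\Big]\qquad(0\le i\le K).$$

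Start from $T_0=H$. For $i=0,\dots,K-1$, look for an element $x\in V$, possibly already in $T_i$, with $\Phi_{i+1}(T_i+x)\le\Phi_i(T_i)$, and set $T_{i+1}=T_i+x$.

If all steps succeed, return $Y=T_K$. By (12), the inequality $1-z\le e^{-z}$, and $\mu K/k\le1$,

$$\widehat{\mathbf P}\{f(Y)<\tau\}\le\Phi_K(T_K)\le\Phi_0(H)\le e\,\widehat{\mathbf E}\,G.$$

*A failed attempt.* Suppose that step $i$ fails, and put $a(\omega)=(1-d_j(\omega)/k)^{K-i-1}\phi_j(T_i,\omega)\ge0$. Averaging over $x\in X$ and using the definition of $y^*$, we obtain

$$\widehat{\mathbf E}\Big[a\Big(1-\frac{d_j}k\Big)\Big]=\Phi_i(T_i)<\frac1k\sum_{x\in X}\Phi_{i+1}(T_i+x)\le\widehat{\mathbf E}\Big[a\Big(1-\frac{D_j(1-y^*_j)}k\Big)\Big].$$

This rearranges to $\widehat{\mathbf E}[aD_j(y^*_j-y_j)]>\mu\,\widehat{\mathbf E}\,a$. In particular, $a$ is not identically zero.

Define a vector $g$ by $g_{j(\omega)}(\omega)=a(\omega)D_{j(\omega)}/\sum_{\omega'}a(\omega')$, with all other entries zero. It can be computed without knowing $X$, and

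$$\langle g,y^*-y\rangle>\mu,\qquad\|g\|_2\le\bar D.$$

Replace $y$ by the Euclidean projection of $y+(\mu/\bar D^2)g$ onto $Q$, which is found by solving a rational convex quadratic program. Projection onto $Q$ does not increase the distance to $y^*$. So the update decreases $\|y-y^*\|_2^2$ by at least $\mu^2/\bar D^2$.

To control encoding lengths, round each coordinate of $y$ down to a multiple of $\mu^2/(4\bar D^2M|J|)$. This keeps $y$ in $Q$ and increases the squared distance by at most $\mu^2/(2\bar D^2)$. Then start a new attempt.

Initially $\|y-y^*\|_2^2\le M|J|$. Hence at most $2M|J|\bar D^2/\mu^2$ attempts fail. ∎

### 4.5. Proof of Proposition 4.1

In both parts we use the convexity bound

$$e^{-z(1-y)}\le y+e^{-z}\qquad(z\ge0,\ 0\le y\le1). \tag{15}$$

**Part (a).** Choose $\beta_1$ and $\beta_2$ so that $\beta_2$ also satisfies (6). This means that $b_0/\ln m>1+\ln(1/\kappa)$. Hence there are a rational $\Lambda>\ln m$ and a number $\sigma\in(0,1/2)$ with

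$$\frac{(b_0-\sigma)(1-\sigma)}\Lambda>1+\sigma+\ln\frac1\kappa.$$

Set $D_0=1$, and $D_r=(r-1)/\Lambda$ for $r\ge2$. Choose an integer $r_0\ge2$ such that, for all $r\ge r_0$, we have $(1-\sigma)D_r\ge1$ and

$$(b-\sigma)(1-\sigma)D_r\ge b+\Big(1+\sigma+\ln\frac1\kappa\Big)r \tag{16}$$

at $b=b_0$. Because $(1-\sigma)D_r\ge1$, inequality (16) then holds for every $b\ge b_0$. None of these choices depends on $b$ or $\delta$.

Let $r_1=r_0+\lceil\ln(1/\delta)\rceil$ and $J=\{0\}\cup\{r_0,\dots,r_1\}$. Set $\pi_0=2\delta$, and for $r_0\le r\le r_1$ choose a rational $\pi_r$ with

$$4e^r\delta^{1/m}/\kappa\le\pi_r\le5e^r\delta^{1/m}/\kappa.$$

The hypothesis of Lemma 4.5 holds for $j=0$ by Lemma 4.4 (i), since $t$ is good. It holds for $j\ge r_0$ by Lemma 4.4 (ii), Lemma 4.3, and Markov's inequality. Since $k$ is large, $k\ge\bar D$ and $K/k\ge b-\sigma$. Let $Y$ and $y$ be given by Lemma 4.5.

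Let $r(\omega)$ be the largest $r\in\{r_0,\dots,r_1\}$ with $y_r(\omega)\le\sigma$, and let $r(\omega)=0$ if there is none. By (15) and (16),

$$G(\omega)\le\begin{cases}\kappa^{-1}\big(y_0(\omega)+e^{1-b}\big),&r(\omega)=0,\\ e^{-b-(1+\sigma)r(\omega)},&r(\omega)\ge r_0.\end{cases}$$

Since $y\in Q$, Markov's inequality gives

$$\widehat{\mathbf P}\{r(\omega)=0\}\le\frac{\pi_{r_0}}\sigma,\qquad\widehat{\mathbf P}\{r(\omega)=r\}\le\frac{\pi_{r+1}}\sigma\quad(r_0\le r<r_1).$$

The scenarios with $r(\omega)=r_1$ contribute at most $e^{-r_1}\le\delta$ to $\widehat{\mathbf E}\,G$. Therefore

$$\widehat{\mathbf E}\,G\le\frac{2\delta}\kappa+\frac{e^{1-b}\pi_{r_0}}{\kappa\sigma}+\frac{5e^{1-b}\delta^{1/m}}{\kappa\sigma}\sum_{r\ge r_0}e^{-\sigma r}+\delta=O(\delta+e^{-b}\delta^{1/m}),$$

with a constant depending only on $\beta$, $m$, and $b_0$. By (14), condition (8) holds with $\eta_0$ of this order, and (9) proves part (a).

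**Part (b).** Here $b=1$. Choose rationals $\beta<\beta_1<\beta_2<1-1/e$, and then choose $m$ so large that $\kappa>1/e$. Fix a rational $\epsilon\in(0,1/4)$ with $\ln(1/\kappa)\le1-4\epsilon$. Put

$$L=m\Big(2+\frac{\ln m}\epsilon\Big),\qquad r=\Big\lfloor\frac{\ln(1/\delta)}L\Big\rfloor,\qquad\gamma=\frac\epsilon L.$$

We may assume $r\ge1$, since otherwise $\delta>e^{-L}$ and a large $C$ makes the claim vacuous.

The choice of $r$ gives $\delta^{1/m}m^{r/\epsilon}\le e^{-2r}$. By Lemma 4.4 (iii), Lemma 4.3, and Markov's inequality, Lemma 4.5 applies with $J=\{r\}$, $D_r=(1-2\epsilon)r$, and a rational $\pi_r\le5e^{-2r}/(\epsilon\kappa)$. Since $k$ is large, $K/k\ge1-\epsilon$. By (14) and (15),

$$\widehat{\mathbf P}\{f(Y)<\tau\}\le e\cdot e^{(1-4\epsilon)r}\big(\pi_r+e^{-(1-3\epsilon)r}\big)=O(e^{-\epsilon r})=O(\delta^\gamma).$$

Since $\gamma<1$, condition (8) holds with some $\eta_0=O(\delta^\gamma)$ that is at least $2\delta$. Now (9) proves part (b). ∎

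**Remark 4.6.** The constant $1-1/e$ in part (b) cannot be increased unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for deterministic utilities [8]. We have not determined the optimal exponent for $b=1$ when $\beta$ lies between $(1-e^{1-1/\ln2})/2\approx0.179$ and $1-1/e$. Nor have we determined it at the jump points $\beta=1-1/m$. Finally, Proposition 3.1 concerns the whole class of independent instances, so a particular model within this class may admit better guarantees.

## 5. Related work

The closest work is that of Maehara [2], who introduced problem (1). Our lower bound keeps his use of covering problems, and its new ingredient is the utility (3). At confidence level $1$, problem (1) becomes robust submodular maximization, for which Krause et al. [11] match the optimum with a logarithmic increase in the budget.

Most later positive results avoid the hardness by changing the form of the solution. Ohsaka and Yoshida [12], Wilder [13], and Soma and Yoshida [14] optimize over portfolios of sets or over continuous domains, and the latter two papers obtain the ratio $1-1/e$. A portfolio averages the utilities of its sets within each scenario, so these guarantees do not transfer to a single set. For a single set, Zhou and Tokekar [15] prove a curvature-dependent guarantee whose additive loss grows like $1/\delta$. Wu and Küçükyavuz [16] give an exact method for a class of utilities. Our guarantees are multiplicative and hold for a single set, at the cost of a relaxed risk level. Relaxing a probability threshold has precedent in two-stage risk averse optimization [17].

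For influence spread, Zhang et al. [18] minimize the number of seeds under a probabilistic coverage requirement, with an additive error governed by the standard deviation of the spread. Simpson et al. [19] prove inapproximability results for tail objectives. Proposition 4.1 needs no concentration assumption.

Several of our tools are classical. Inequality (11) is an instance of the square-root trick of percolation theory [20]. Kahn [21] and Gladkov [22] study related constraints on the probability that exactly one of several increasing events occurs. For $m=2$ and $\lambda\to0$, the fault pattern behind (3) is asymptotically tight for Gladkov's inequality. Removing elements of large marginal value to obtain concentration, as in Lemma 4.3, is familiar from multi-objective submodular maximization [23]. Lemma 4.5 combines pessimistic estimators [24], the round-or-cut principle [25], and the relaxation method for linear inequalities [26]. To our knowledge, neither the exponents $1/m$ nor their dependence on the approximation ratio has appeared before.
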